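# Common charts for Grassmann interpolation: thresholds, counterexamples, and hardness

Claude

*Autonomous unpublished manuscript*

**Abstract.** Interpolation in the maximum-volume coordinates of Jensen and Zimmermann requires one selection of $p$ rows that gives an invertible block for every sample on the Grassmann manifold $\mathrm{Gr}(n,p)$. We study how little the data must vary for such a common chart to exist, assuming $p\le n/2$.

For families over the unit square with $p=n^{o(1)}$, we find a sharp threshold at the Lipschitz constant $\sqrt{2\pi/\log n}$. A fixed factor below it, one chart meets the maximum-volume bound on the whole family, up to a constant. A fixed factor above it, there may be no common chart. For $m\ge3$ parameters and fixed $p$, the threshold has order $n^{1/m-1/2}$.

We then construct three subspaces with principal angles $O(p^{-1/4})$ and no common chart. More generally, closeness of three samples in a unitarily invariant norm gives a dimension-free guarantee exactly when that norm dominates a multiple of the Frobenius norm. For two samples in $\mathrm{Gr}(2p,p)$ and any fixed small bound on their angles, the best common chart can have an inverse block of norm $2^{\Omega(p)}$. Approximating the optimum within a factor $2^{cp}$ is NP-hard, where $c>0$ depends on the angle bound. Both exponents have the optimal order in $p$.

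**MSC Classification:** 15B10, 65D05, 65F35, 68Q17

## 1 Introduction

In parametric model reduction, one has to interpolate a map
$$f:[0,1]^m\to\mathrm{Gr}(n,p)$$
that assigns a $p$-dimensional subspace of $\mathbb R^n$ to each parameter. Typically $n$ is much larger than $p$. The samples are sent to local coordinates, interpolated there, and sent back to the manifold.

Jensen and Zimmermann [1] proposed coordinates that are particularly cheap to evaluate. Let $U$ be an orthonormal basis of a subspace $\mathcal U$, and let $U_S$ be the block formed by a set $S$ of $p$ rows. The coordinates are
$$\Psi_S(\mathcal U)=U_{S^c}U_S^{-1}.$$
We call $S$ a *chart for* $\mathcal U$ if $U_S$ is invertible. A block of maximum volume satisfies [2]
$$\|U_S^{-1}\|_2\le\sqrt N,\qquad N:=p(n-p)+1. \tag{1}$$

This bound concerns one subspace, whereas interpolation needs a *common chart*, that is, the same $S$ for all samples. The analysis in [1] assumes that one exists. Its authors expect a good selection for one sample to suit related samples, and they leave open how to extend the sub-block search to a data set. We show how far (1) extends to data sets and where it fails.

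**Original contribution.** Throughout, $1\le p\le n/2$.

The first question is how fast a parametric family may vary. A perturbation argument based on (1) gives a common chart for Lipschitz constants of order $N^{-1/2}$. For two parameters, Theorem 1 extends (1), up to a constant, to Lipschitz constants just below $\sqrt{2\pi/\log N}$. It also gives families without a common chart just above $\sqrt{2\pi/\log n}$. These values agree asymptotically when $p=n^{o(1)}$, and they never differ by more than a factor $\sqrt2$. For $m\ge3$, the threshold lies between constant multiples of $N^{1/m-1/2}$ and $n^{1/m-1/2}$. Thus a dimension-free Lipschitz condition exists only for curves.

The second question is whether a few samples with small principal angles are safe. For large $p$, they are not.

- Three samples with angles $O(p^{-1/4})$ may have no common chart. The same construction identifies all unitarily invariant norms that give a dimension-free guarantee (Theorem 2).
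- For two samples with angles at most a fixed small constant, every common chart may be exponentially ill-conditioned. The linear interpolant can then have a principal angle near $\pi/2$ with the data, in exact arithmetic (Theorem 3).
- For such pairs, the joint sub-block problem of [1] is NP-hard to approximate within an exponential factor (Theorem 4).

We do not prove that the exponent $1/4$ is optimal. Our positive result for three samples needs angles of order $p^{-1/2}$.

**State of the art and related work.** The closest results that we know are the following.

1. For one subspace, Goreinov, Tyrtyshnikov and Zamarashkin [2] conjectured that the best block satisfies (1) with $\sqrt n$ in place of $\sqrt N$. Sengupta and Pautov [3] proved this for $p=2$. By perturbation, even the full conjecture would only cover variations of order $n^{-1/2}$.
2. Niu et al. [4] state the joint sub-block problem and bypass it by using a Householder rotation instead of a row permutation. Park and Nakatsukasa [5] reuse index sets at nearby parameters and update them adaptively.
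3. A common chart is a common base of linear matroids. Its existence can be decided in polynomial time for two matroids [6], and the case of three contains three-dimensional matching [7]. These facts do not take closeness or conditioning into account.
4. Çivril and Magdon-Ismail [8] proved hardness of several selection problems for one matrix. For one column-orthogonal matrix, however, a block with polynomially bounded inverse can be found in polynomial time [10].

Several of our tools are borrowed. Averaging over squared minors and its derandomization come from volume sampling [9, 10]. The logarithmic estimate in Lemma 2 and the logarithmic profile in Theorem 1 are classical capacity arguments, familiar from domain decomposition [11]. Summing such estimates over components parallels the study of random fields under increment conditions [12]. The hardness proof draws on the use of PARTITION in robust stability [13] and on gap amplification by matrix products [14].

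**Organisation of the paper.** Section 2 collects facts on charts and minors. Section 3 treats parametric families, and Section 4 treats samples with small principal angles. Section 5 concludes. Appendix A contains a polynomial-time search for two samples.

**Notation.**

| Symbol | Meaning |
|---|---|
| $\lvert w\rvert$, $w_S$ | Euclidean norm of a vector; its entries indexed by $S$ |
| $\Vert\cdot\Vert_2$, $\Vert\cdot\Vert_F$ | spectral and Frobenius norm |
| $U,V$ | orthonormal bases of $\mathcal U,\mathcal V\in\mathrm{Gr}(n,p)$ |
| $\theta_1,\dots,\theta_p$ | principal angles between two subspaces |
| $\operatorname{dist}$ | Riemannian distance $(\sum_i\theta_i^2)^{1/2}$ |
| $\operatorname{gap}$ | $\max_i\sin\theta_i=\Vert UU^T-VV^T\Vert_2$ |
| $N$ | $p(n-p)+1$, so that $n\le N\le pn$ |
| $\log$ | natural logarithm |

## 2 Background

### 2.1 Charts and direct sums

The set $S$ is a chart for $\mathcal U$ if and only if no nonzero $w\in\mathcal U$ vanishes on $S$. In that case,
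$$\|U_S^{-1}\|_2=\max_{0\ne w\in\mathcal U}\frac{|w|}{|w_S|}=\sqrt{1+\|\Psi_S(\mathcal U)\|_2^2}. \tag{2}$$

Consider a direct sum of subspaces supported on disjoint groups of coordinates. It has a block diagonal basis, so its charts are exactly the unions of charts for the summands.

In particular, an example in $\mathrm{Gr}(n',p')$ can be *padded* to one in $\mathrm{Gr}(n,p)$ whenever $p'\le p$ and $n'-p'\le n-p$. One replaces each $\mathcal U$ by $\mathcal U\oplus\mathbb R^{p-p'}\oplus\{0\}$. The charts correspond bijectively, and the nonzero principal angles and the norms (2) are unchanged.

### 2.2 The vector of minors

For each $p$-element set $S$, define the following functions of $\mathcal U$:
$$x_S=|\det U_S|,\qquad \tilde x_S=\Big(\frac1N\sum_{|S'\setminus S|\le1}x_{S'}^2\Big)^{1/2},\qquad \mu_S=\sigma_{\min}(U_S).$$
The sum runs over $p$-element sets $S'$ and has exactly $N$ terms. We write $x$ and $\tilde x$ for the vectors with these components. The Cauchy–Binet formula gives $|x|=1$ and
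$$\langle x(\mathcal U),x(\mathcal V)\rangle\ge|\det U^TV|=\prod_i\cos\theta_i. \tag{3}$$

**Lemma 1.** *The vectors $x$ and $\tilde x$ have unit length. The maps $x$, $\tilde x$ and $\mu_S$ are $1$-Lipschitz with respect to $\operatorname{dist}$. Moreover,*
$$x_S\le\sqrt N\,\mu_S\,\tilde x_S\qquad\text{for every }S.$$

*Proof.* Every $S'$ occurs in $N$ of the sums that define $\tilde x$. Hence $|\tilde x|=1$. The reverse triangle inequality, applied to each of these sums, and (3) give
$$|\tilde x(\mathcal U)-\tilde x(\mathcal V)|^2\le|x(\mathcal U)-x(\mathcal V)|^2\le2-2\prod_i\cos\theta_i\le\sum_i\theta_i^2.$$
Bases of principal vectors satisfy $\|U-V\|_2\le\max_i\theta_i$, which proves the claim for $\mu_S$.

The last inequality is trivial if $x_S=0$. Otherwise, by Cramer's rule, the entries of $\Psi_S$ are the numbers $\pm x_{S'}/x_S$ with $|S'\setminus S|=1$. By (2),
$$\mu_S^{-2}\le1+\|\Psi_S\|_F^2=N\tilde x_S^2/x_S^2.\qquad\square$$

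## 3 Common charts for parametric families

Each chart may break down at a different parameter value. We therefore need an estimate in which every component of a vector-valued function is examined at its own location.

### 3.1 An estimate for spherical means

Let $\omega_m$ be the measure of the unit sphere in $\mathbb R^m$, so that $\omega_1=2$ and $\omega_2=2\pi$.

**Lemma 2.** *Let $u=(u_S)$ be an $L$-Lipschitz map from $\mathbb R^m$ to a Euclidean space, and let $0<\rho\le h\le1$. Choose a point $t_S\in[0,1]^m$ for each component. Let $u_S^\rho$ be the mean of $u_S$ over the sphere of radius $\rho$ about $t_S$. Then*
$$|u^\rho-u(0)|\le\Gamma L,\qquad \Gamma=\Big(\frac{m(1+2h)^m}{\omega_m}\int_\rho^h r^{1-m}\,dr\Big)^{1/2}+C(m,h),$$
*where $C(m,h)$ depends only on $m$ and $h$.*

*Proof.* Put $Q=[-h,1+h]^m$ and $E_S=\int_Q|\nabla u_S|^2$. Each partial derivative of $u$ has norm at most $L$ almost everywhere. Therefore
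$$\sum_S E_S\le m(1+2h)^mL^2. \tag{4}$$
With $r=|t-t_S|$, polar coordinates and the Cauchy–Schwarz inequality give
$$|u_S^h-u_S^\rho|=\frac1{\omega_m}\Big|\int_{\rho<r<h}r^{1-m}\,\partial_ru_S\,dt\Big|\le\Big(\frac{E_S}{\omega_m}\int_\rho^h r^{1-m}dr\Big)^{1/2}.$$

Let $\bar u$ be the mean of $u$ over $Q$. The trace inequality on the ball of radius $h$ about $t_S$, followed by the Poincaré inequality on $Q$, gives
$$|u_S^h-\bar u_S|\le C'(m,h)\,E_S^{1/2}.$$
Take Euclidean norms over $S$ in both estimates and use (4). Since $|\bar u-u(0)|\le2\sqrt m\,L$, the claim follows. $\square$

### 3.2 The threshold

Lipschitz constants refer to the Euclidean distance on $[0,1]^m$ and the Riemannian distance on $\mathrm{Gr}(n,p)$. We write $U(t)$ for any orthonormal basis of $f(t)$.

**Theorem 1.** *Consider $L$-Lipschitz maps $f:[0,1]^m\to\mathrm{Gr}(n,p)$, where $1\le p\le n/2$.*

**(a)** *Let $m=2$, $0<\epsilon<1$ and $n\ge n_0(\epsilon)$. If*
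$$L\le(1-\epsilon)\sqrt{2\pi/\log N},$$
*then some $S$ satisfies $\|U_S(t)^{-1}\|_2\le5\sqrt N/\epsilon$ for all $t$. On the other hand, there is a smooth $f$ without a common chart for which*
$$L\le(1+\epsilon)\sqrt{2\pi/\log n}.$$

**(b)** *Let $m\ge3$ and $n\ge n_0(m)$. If $L\le c_mN^{1/m-1/2}$, then some $S$ satisfies $\|U_S(t)^{-1}\|_2\le2\sqrt N$ for all $t$. There is a smooth $f$ without a common chart for which $L\le C_mn^{1/m-1/2}$.*

**(c)** *If $m=1$ and $L\le c_1$, then some $S$ satisfies $\|U_S(t)^{-1}\|_2\le2\sqrt N$ for all $t$.*

*The positive constants $c_m$ and $C_m$ depend only on $m$.*

*Proof.* **Existence of a good chart.** Extend $f$ to $\mathbb R^m$ by composing it with the nearest-point projection onto the cube. This preserves $L$. For each $S$, let $t_S$ minimize $\mu_S(f(t))$ over the cube, and put
$$\mu=\max_S\mu_S(f(t_S)).$$
We need a lower bound for $\mu$.

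On the sphere of radius $\rho$ about $t_S$, Lemma 1 gives
$$0\le x_S\le\sqrt N\,(\mu+L\rho)\,\tilde x_S.$$
Average over this sphere and take Euclidean norms over $S$. Lemma 2 applies to $x\circ f$ and $\tilde x\circ f$, both of which have unit length. It yields
$$1-\Gamma L\le\sqrt N\,(\mu+L\rho)(1+\Gamma L),$$
and hence
$$\sqrt N\,\mu\ge\frac{1-\Gamma L}{1+\Gamma L}-L\rho\sqrt N. \tag{5}$$

For $m=2$, take $h=\epsilon/8$ and $\rho=N^{-1/2}$, so that $\rho\le h$ for large $n$. Then
$$\Gamma\le\Big(1+\frac\epsilon4\Big)\sqrt{\frac{\log N}{2\pi}}+C(2,h).$$
The assumed bound on $L$ tends to zero with growing $n$. For large $n$, we thus have $\Gamma L\le1-\epsilon/2$, and (5) gives $\sqrt N\mu\ge\epsilon/4-L\ge\epsilon/5$.

For $m\ne2$, take $h=1$ and $\rho=N^{-1/m}$. Both $\Gamma$ and $\rho\sqrt N$ are $O_m(N^{1/2-1/m})$ if $m\ge3$, and both are $O(1)$ if $m=1$. For small enough $c_m$, (5) gives $\sqrt N\mu\ge1/2$.

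**Families without a common chart.** Let $M=\lfloor(n-p+1)^{1/m}\rfloor$. Divide the cube into $M^m$ equal subcubes with centres $t_i$. We construct a smooth map
$$u:[0,1]^m\to\mathbb R^{M^m}\setminus\{0\}\qquad\text{with }u_i(t_i)=0\text{ for all }i.$$
The lines $\operatorname{span}u(t)$ have no common chart, because chart $\{i\}$ fails at $t_i$. Padding gives a map $f$ into $\mathrm{Gr}(n,p)$. Its speed in a unit direction $e$ is at most $|\partial_eu|/|u|$.

For $m=2$, set
$$u_i(t)=\tfrac12\log\big(1+M^2|t-t_i|^2\big).$$
For each $t$, all but $O(M^2/\log^2M)$ centres lie at distance at least $1/\log M$ from $t$. For these centres, $u_i(t)\ge\log M-\log\log M$. Hence, uniformly in $t$,
$$|u(t)|^2\ge(1-o(1))M^2\log^2M.$$

Next,
$$|\partial_eu(t)|^2=M^2\sum_iF(w_i),\qquad F(w)=\frac{\langle w,e\rangle^2}{(1+|w|^2)^2},\qquad w_i=M(t-t_i).$$
The $w_i$ belong to a translate of $\mathbb Z^2$ and have norm at most $\sqrt2M$. Since $|\nabla F(w)|=O((1+|w|)^{-3})$, replacing each term by the integral over its unit square changes the sum by $O(1)$. Therefore
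$$\sum_iF(w_i)\le\pi\int_0^{2M}\frac{r^3\,dr}{(1+r^2)^2}+O(1)=\pi\log M+O(1).$$
It follows that $L^2\le(1+o(1))\pi/\log M$. As $p\le n/2$, we have $\log M=(\frac12+o(1))\log n$, which proves (a).

For $m\ge3$, fix a smooth function $\chi$ that is supported in the open ball of radius $1/2$ and has $\chi(0)=1$. Set
$$u_i(t)=1-\chi(M(t-t_i)).$$
The bumps have disjoint supports. Thus $|u|^2\ge M^m-1$ and $|\partial_eu|=O_m(M)$, so that $L=O_m(M^{1-m/2})=O_m(n^{1/m-1/2})$. $\square$

**Remark 1.** In these examples, the at most $n$ samples $f(t_i)$ already lack a common chart. A small perturbation does not repair this. If each sample moves by at most $\tau$, then Lemma 1 shows that every $S$ still has $\mu_S\le\tau$ at some sample.

**Remark 2.** Suppose that the unit square is cut into equal squares, each with its own chart. Fix $L>0$ and let $p=n^{o(1)}$. Rescaling Theorem 1(a) shows that
$$(1+o(1))\,\frac{L^2\log n}{2\pi}$$
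squares are sufficient for all $L$-Lipschitz families, and that no asymptotically coarser subdivision of this kind serves them all.

## 4 Common charts for data with small principal angles

The examples above use many samples. When $p$ is large and closeness is measured by the largest principal angle, two or three samples are enough to cause trouble.

For $k$ a power of $4$, let $H\in\mathbb R^{k\times k}$ be the Kronecker power of $\frac12(\mathbf 1\mathbf 1^T-2I_4)$ of that size. Let $b=\mathbf 1/\sqrt k\in\mathbb R^k$. The matrix $H$ is symmetric and orthogonal, its entries are $\pm1/\sqrt k$, and $Hb=b$.

### 4.1 Three samples

Let $\Phi$ be a symmetric gauge function on finitely supported sequences with $\Phi(1,0,\dots)=1$, and let $\|\cdot\|_\Phi$ be the associated unitarily invariant norm. Define
$$d_\Phi(\mathcal U,\mathcal V)=\Phi(\sin\theta_1,\dots,\sin\theta_p)=\|(I-UU^T)V\|_\Phi.$$
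If $T:\mathcal V\to\mathcal U$ is linear, then $(I-UU^T)TV=0$. Hence
$$d_\Phi(\mathcal U,\mathcal V)\le\|TV-V\|_\Phi. \tag{6}$$

Let $\operatorname{rad}_\Phi(n,p)$ be the infimum of $\max_\pm d_\Phi(\mathcal U_\pm,\mathcal V)$ over all triples $\mathcal V,\mathcal U_+,\mathcal U_-$ without a common chart. We compare it with
$$\eta_p=\min\{\Phi(a):a\in\mathbb R^p,\ |a|=1\}.$$

**Theorem 2.** *For $1\le p\le n/2$,*
$$\eta_p/\sqrt2\le\operatorname{rad}_\Phi(n,p)\le3\sqrt{\eta_p}.$$
*Consequently, $\operatorname{rad}_\Phi$ is bounded away from zero over all dimensions if and only if $\|\cdot\|_\Phi\ge c\|\cdot\|_F$ for some dimension-independent $c>0$. For the gap, the radius lies between $(2p)^{-1/2}$ and $3p^{-1/4}$.*

*Proof.* **Lower bound.** Let $Z$ be the collection of sets $S$ with $\det U_S=0$. By (3) and the Cauchy–Schwarz inequality, $\sum_{S\notin Z}x_S(\mathcal V)^2\ge\prod_i\cos^2\theta_i$. Thus
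$$\sum_{S\in Z}x_S(\mathcal V)^2\le\sum_i\sin^2\theta_i\le d_\Phi(\mathcal U,\mathcal V)^2/\eta_p^2.$$
If both distances are below $\eta_p/\sqrt2$, the sets that fail for $\mathcal U_+$ or $\mathcal U_-$ have total weight less than one. Some $S$ with $x_S(\mathcal V)>0$ remains, and it is a common chart.

**Upper bound.** Let $k$ be the largest power of $4$ with $k\le p$. The $k$ entries of largest modulus of a unit vector in $\mathbb R^p$ have Euclidean norm at least $1/2$. Hence $\eta_k\le2\eta_p$.

Choose a unit vector $a\in\mathbb R^k$ with $\Phi(a)=\eta_k$, and set
$$\beta=\sqrt{\eta_k}\le1,\qquad K=\beta^{-1}H\operatorname{diag}(a).$$
Then $\|K\|_\Phi=\beta$. In $\mathbb R^k\oplus\mathbb R^k$, define
$$\mathcal V=\mathbb Rb\oplus a^\perp,\qquad \mathcal U_\pm=\{(sb+Kz,\ z):\ s\in\mathbb R,\ z\in\mathbb R^k,\ a^Tz=\pm\beta s\}.$$

For $v=(sb,z^0)\in\mathcal V$, put $z=z^0\pm\beta sa$ and $Tv=(sb+Kz,z)$. This is a linear bijection from $\mathcal V$ to $\mathcal U_\pm$, and
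$$Tv-v=(Kz,0)\pm(0,\beta sa).$$
The map $v\mapsto z$ is a contraction, and the second term is a rank-one map of norm $\beta$. By (6),
$$d_\Phi(\mathcal U_\pm,\mathcal V)\le2\beta\le3\sqrt{\eta_p}.$$

A chart $S$ for $\mathcal V$ selects one coordinate $j$ of the first summand and omits exactly one coordinate $i$ of the second. Consider the nonzero vector of $\mathcal U_\pm$ given by $z=e_i$ and $s=\pm a_i/\beta$. It vanishes on the selected coordinates of the second summand. Its selected coordinate in the first summand is
$$\frac{a_i}{\beta}\Big(\pm\frac1{\sqrt k}+H_{ji}\Big).$$
This is zero for one of the two signs. So $S$ fails for $\mathcal U_+$ or for $\mathcal U_-$, and padding completes the construction.

For the gap, $\Phi$ is the maximum norm and $\eta_p=p^{-1/2}$. $\square$

In particular, the radius tends to zero for every Schatten norm of index greater than two.

### 4.2 Two samples: conditioning and interpolation error

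The experiments in [1] interpolate between pairs of samples. By (3), a pair with gap less than one always has a common chart. To show that all such charts can be poor, we couple several copies of the preceding construction.

Let $\beta\le1/4$ be a power of $1/2$, and put $k=\beta^{-4}$, so that $\beta^2\sqrt k=1$. Let $A\in\mathbb R^{q\times q}$ be strictly lower triangular with $\beta\|A\|_2\le1$. Write vectors of $\mathbb R^{2qk}$ as $w=(y_l,z_l)_{l=1}^q$ with $y_l,z_l\in\mathbb R^k$. Put
$$\mathcal V=(\mathbb Rb\oplus b^\perp)^q.$$
Let $\mathcal U_A$ consist of all $w$ such that, for some $s\in\mathbb R^q$,
$$y_l=s_lb+\beta Hz_l,\qquad b^Tz_l=\beta(As)_l,\qquad l=1,\dots,q. \tag{7}$$

A chart $S$ for $\mathcal V$ selects one coordinate $j_l$ of each $y_l$ and omits one coordinate $i_l$ of each $z_l$. By (2), it has $\|V_S^{-1}\|_2=\sqrt k$. It determines the signs
$$\sigma_l=\sqrt k\,H_{j_li_l},\qquad \Sigma=\operatorname{diag}(\sigma_1,\dots,\sigma_q),$$
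and every sign pattern occurs for some $S$.

**Lemma 3.** *The subspace $\mathcal U_A$ has dimension $qk$, and $\operatorname{gap}(\mathcal U_A,\mathcal V)\le\beta(1+\|A\|_2)$. Every chart $S$ for $\mathcal V$ is a chart for $\mathcal U_A$. An orthonormal basis $U$ of $\mathcal U_A$ satisfies*
$$R\le\|U_S^{-1}\|_2\le3k(1+R),\qquad R:=\|(I+\Sigma A)^{-1}\|_2.$$

*Proof.* Map $v=(s_lb,z_l^0)_l\in\mathcal V$ to the vector (7) with $z_l=z_l^0+\beta(As)_lb$. This is a linear bijection $T$ onto $\mathcal U_A$. Since $|z|\le|v|$, we have $|Tv-v|\le\beta(1+\|A\|_2)|v|$, and (6) bounds the gap.

For $w\in\mathcal U_A$, write $z_l=\zeta_l+\tau_le_{i_l}$, where $\zeta_l$ vanishes at $i_l$. The second equation in (7) reads
$$\tau_l=\sqrt k\,\big(\beta(As)_l-b^T\zeta_l\big).$$
Insert this into coordinate $j_l$ of the first equation. We obtain $(I+\Sigma A)s=g$, where
$$g_l=\sqrt k\,\big((y_l)_{j_l}-\beta(H\zeta_l)_{j_l}+\beta\sigma_lb^T\zeta_l\big).$$

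Suppose that $|w_S|\le1$. Then $|g|\le2\sqrt k$, and therefore
$$|s|\le2\sqrt k\,R,\qquad |As|=|g-s|\le2\sqrt k\,(1+R).$$
Using $\beta\le1/4$ and $k\ge256$, we find in turn
$$|\tau|\le k(1+R),\qquad |z|\le2k(1+R),\qquad |y|\le|s|+\beta|z|\le k(1+R).$$
Hence $S$ is a chart for $\mathcal U_A$, and (2) gives the upper bound.

For the lower bound, take $\zeta=0$ and choose $s\ne0$ with $|s|=R\,|(I+\Sigma A)s|$. Then $|w_S|=|g|/\sqrt k$ and $|s|\le|y|+\beta|z|\le2|w|$. Thus $|w|/|w_S|\ge\sqrt k\,R/2\ge R$. $\square$

**Theorem 3.** *Let $0<\delta\le1/2$ and $p\le n/2$, and suppose that $q:=\lfloor(\delta/22)^4p\rfloor\ge2$. There are $\mathcal U,\mathcal V\in\mathrm{Gr}(n,p)$ with gap at most $\delta$ such that every common chart $S$ has both of the following properties.*

1. *$\|U_S^{-1}\|_2\ge10^{q-1}$.*
2. *The midpoint of the linear interpolant in the coordinates $\Psi_S$ has a principal angle of at least $\arctan(2^{q-1})$ with $\mathcal V$.*

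*Proof.* Choose a power $\beta$ of $1/2$ with $\delta/22<\beta\le\delta/11$. Then $qk\le p$, so it suffices to work in $\mathrm{Gr}(2qk,qk)$ and pad. Define $A$ by $(As)_1=0$ and $(As)_l=10s_{l-1}$ for $l\ge2$, and put $\mathcal U=\mathcal U_A$.

By Lemma 3, the gap is at most $11\beta\le\delta$. For every $\Sigma$, the $(q,1)$ entry of $(I+\Sigma A)^{-1}$ has modulus $10^{q-1}$. This proves the first property.

The midpoint of the interpolant is the subspace
$$\{w+v:\ w\in\mathcal U,\ v\in\mathcal V,\ w_S=v_S\}.$$
For $s\in\mathbb R^q$, put $c=As$ and define $w$ and $v$ blockwise by
$$w_l=\Big(\big(s_l+\tfrac12\beta^2c_l\big)b+\tfrac12c_lHe_{i_l},\ \ \tfrac12\beta c_l\big(b+\sqrt k\,e_{i_l}\big)\Big),$$
$$v_l=\Big(\big(s_l+\tfrac12\beta^2c_l+\tfrac12\sigma_lc_l\big)b,\ \ \tfrac12\beta c_l\big(b-\sqrt k\,e_{i_l}\big)\Big).$$
Then $w$ satisfies (7), $v\in\mathcal V$, and $w_S=v_S$.

Since $b^THe_{i_l}=\beta^2$, the orthogonal projection of $w+v$ onto $\mathcal V$ has the blocks
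$$\Big(\big(2s_l+\tfrac12(\sigma_l+3\beta^2)c_l\big)b,\ 0\Big).$$
The component orthogonal to $\mathcal V$ has squared norm $\big(\tfrac14(1-\beta^4)+\beta^2\big)|c|^2\ge|c|^2/4$.

Now choose $s_1=1$ and $s_l=-\frac52(\sigma_l+3\beta^2)s_{l-1}$ for $l\ge2$. All blocks of the projection except the first vanish, so it has norm $2$. Also $|s_l|\ge2|s_{l-1}|$, so the orthogonal component has norm at least $5|s_{q-1}|\ge2^q$. This proves the second property. $\square$

By comparison, the midpoint of the shortest geodesic has all principal angles at most $\frac12\arcsin\delta$ with both samples.

### 4.3 The complexity of the sub-block search

One might still hope for an algorithm that finds a good common chart whenever there is one. For two samples, the objective of [1, Algorithm 2] is
$$\kappa(S)=\max\{\|U_S^{-1}\|_F,\ \|V_S^{-1}\|_F\},$$
with $\kappa(S)=\infty$ if a block is singular. We take the input to be the two orthogonal projectors, with rational entries. Then $\kappa(S)^2$ can be computed exactly in polynomial time.

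**Theorem 4.** *Fix $0<\delta\le1/2$ and let $c=2^{-14}\delta^4$. Unless $\mathrm P=\mathrm{NP}$, no polynomial-time algorithm returns, for every $p$ and every pair in $\mathrm{Gr}(2p,p)$ with gap at most $\delta$, a set $S$ with*
$$\kappa(S)\le2^{cp}\min_{S'}\kappa(S').$$

*Proof.* We reduce from PARTITION, which is NP-complete [7]. Given nonnegative integers $a_1,\dots,a_\nu$, it asks whether $\sum_i\pm a_i=0$ for some choice of signs. After appending zeros, we may assume that $\nu$ is large and that $\sum_ia_i\le2^\nu$.

**Construction.** Put $q=3\nu^2+1$ and index the rows and columns of $A$ by $0,\dots,3\nu^2$. Row $0$ is zero. The other rows form $\nu$ stages, one for each offset $h=0,3\nu,\dots,3\nu(\nu-1)$:
$$(As)_{h+i}=\begin{cases}2^{-\nu}a_1s_h,&i=1,\\ s_{h+i-1}+2^{-\nu}a_is_h,&2\le i\le\nu,\\ 2s_{h+i-1},&\nu<i\le3\nu.\end{cases}$$
The matrix $A$ is the sum of a weighted shift of norm $2$ and a matrix whose columns have disjoint supports and norm at most $1$. Thus $\|A\|_2\le3$.

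Choose a power $\beta$ of $1/2$ with $\delta/8<\beta\le\delta/4$. The pair $\mathcal U_A,\mathcal V$ has gap at most $\delta$, and its projectors are rational and computable in polynomial time. Here $p=qk$ and $k<2^{12}\delta^{-4}$, so $cp<q/4$.

Suppose that $(I+\Sigma A)s$ vanishes on the rows of the stage with offset $h$. Forward substitution gives
$$s_{h+3\nu}=2^\nu\Big(\sum_{i=1}^\nu\epsilon_ia_i\Big)s_h,\qquad \epsilon_i=\prod_{j=i}^{3\nu}(-\sigma_{h+j}). \tag{8}$$
Every sign vector $(\epsilon_i)$ can occur, independently in each stage.

**No partition exists.** Each factor in (8) has modulus at least $2^\nu$. The bottom left entry of $(I+\Sigma A)^{-1}$ therefore has modulus at least $2^{\nu^2}$. By Lemma 3, $\kappa(S)\ge2^{\nu^2}$ for every $S$.

**A partition exists.** Choose $\Sigma$ so that every factor in (8) is zero. Consider column $l$ of $(I+\Sigma A)^{-1}$. If there is a stage with offset $h\ge l$, the column vanishes from the end of the first such stage onwards. Hence the inverse has bandwidth at most $6\nu$.

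Only the powers $j\le6\nu$ in the series $\sum_j(-\Sigma A)^j$ contribute within this band. All entries thus have modulus at most $3^{6\nu+1}$, and $R\le q\,3^{6\nu+1}$. As $k$ is fixed, Lemma 3 gives $\min_S\kappa(S)=2^{O(\nu)}$.

In the second case, the supposed algorithm would return a set with
$$\kappa(S)\le2^{3\nu^2/4+O(\nu)}<2^{\nu^2}.$$
Evaluating $\kappa(S)$ would then decide PARTITION. $\square$

**Remark 3.** For a pair with gap at most $\delta\le1/2$, Lemma 4 in Appendix A finds in polynomial time a set with
$$\kappa(S)\le\tfrac52\sqrt{p(n-p+1)}\;e^{\delta^2p}.$$
So for fixed $\delta$ and $n=2p$, the worst-case optimum is $2^{\Theta(p)}$. Unless $\mathrm P=\mathrm{NP}$, the best polynomial-time approximation factor is also $2^{\Theta(p)}$.

## 5 Summary and outlook

The maximum-volume bound extends, up to a constant, to families that vary much more than a perturbation argument allows. With two or more parameters, however, the admissible Lipschitz constant tends to zero as $n$ grows. For two parameters and $p=n^{o(1)}$, it is asymptotic to $\sqrt{2\pi/\log n}$.

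For large $p$, a fixed small bound on the principal angles does not guarantee a common chart for three samples or a usable chart for two. Unless $\mathrm P=\mathrm{NP}$, the sub-block search of [1] also has no polynomial-time extension to pairs with a subexponential approximation factor.

These obstructions concern charts obtained by row selection. Every example lies close to a single subspace in the gap metric, so a rotated chart centred there is well-conditioned. This supports the use of rotations as in [4].

Three questions remain open:

- How does the threshold in Theorem 1 depend on $p$ when $p$ grows like a power of $n$?
- Where between $p^{-1/2}$ and $p^{-1/4}$ does the radius for three samples lie?
- Where between $\delta^4$ and $\delta^2$ does the exponential rate for two samples lie?

## Appendix A: A polynomial-time search for two samples

The following argument adapts the derandomization of volume sampling [9] to a pair of subspaces.

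**Lemma 4.** *Let $\mathcal U,\mathcal V$ have rational projectors, and suppose that $\gamma=\prod_i\cos\theta_i>0$. Put $N'=p(n-p+1)$. A set $S$ with $\kappa(S)\le\frac52\sqrt{N'}/\gamma$ can be found in polynomial time.*

*Proof.* Write $P=UU^T$, $x_S=|\det U_S|$ and $\alpha_S=\|\operatorname{adj}U_S\|_F$. Let $x_S'$ and $\alpha_S'$ be the corresponding quantities for $V$. Then
$$\det(P+\tau I)_{SS}=x_S^2+\tau\alpha_S^2+O(\tau^2).$$
The sum over $S$ is the $p$-th elementary symmetric function of the eigenvalues of $P+\tau I$. Comparing linear terms gives $\sum_S\alpha_S^2=N'$.

The oblique projector $\Pi=U(V^TU)^{-1}V^T$ is rational. It satisfies $\sum_S\det\Pi_{SS}=1$ and $|\det\Pi_{SS}|=x_Sx_S'/\gamma$. Define
$$G_S=x_S^2+(x_S')^2+\frac{\alpha_S^2+(\alpha_S')^2}{N'}.$$
Then $\sum_S(5\det\Pi_{SS}-G_S)=1$. Decide for one index at a time whether it belongs to $S$, always keeping the sum over the remaining sets positive.

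These restricted sums can be computed in polynomial time. Indeed, for any matrix $X$, the sum of $\det X_{SS}$ over the $p$-element sets that contain $J$ and avoid $J'$ is the coefficient of $\lambda^p$ in
$$\det\big(\operatorname{diag}(\mathbf 1_{J^c})+\lambda\operatorname{diag}(\mathbf 1_{(J')^c})\,X\big).$$
The required coefficients in $\lambda$ and $\tau$ are obtained by polynomial interpolation.

The procedure ends with a set satisfying $5\det\Pi_{SS}>G_S$, and hence $x_Sx_S'>\gamma G_S/5$. Since $\alpha_Sx_S'\le\frac12\sqrt{N'}\,G_S$, we conclude that
$$\|U_S^{-1}\|_F=\frac{\alpha_Sx_S'}{x_Sx_S'}\le\frac{5\sqrt{N'}}{2\gamma}.$$
The same argument applies to $V$. $\square$
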